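# Slicing Continuous Mixtures: Identifiability of Heterogeneity in Cryo-EM

Claude

*Autonomous unpublished manuscript*

## Abstract

Cryo-electron microscopy (cryo-EM) is a standard technique for studying flexible molecules. Every particle is frozen in its own conformation and imaged from a single direction, and the task is to recover the distribution of the conformations. For known viewing directions, the images determine the mean and the covariance of this distribution. Whether they determine a continuous distribution itself is a basic open question. We answer it in terms of the number of degrees of freedom. Every distribution with at most two degrees of freedom is determined by the distributions of its projections, among all competing distributions and without any genericity assumption. With three degrees of freedom, this is false, even up to mirror images. The proof extends the double slicing of Gaussian mixtures to continuous mixtures of arbitrary components. We show that persistent collisions of projected components force a hidden three-dimensional parameter space, on which we slice a second time. As applications, we obtain consistent reconstruction from noisy images and show that, for unknown viewing directions, identifiability can already fail for one degree of freedom.

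## 1 Introduction

Many macromolecules work by changing their shape, and cryo-EM can in principle record these changes. A data set consists of noisy tomographic projections of many particles, each in a different conformation. Recovering the distribution of the conformations is called the *heterogeneity problem*. Its continuous version is one of the main challenges of the field (Bendory et al., 2020; Toader et al., 2023). Most methods take the viewing directions as known and fit a low-dimensional family of densities to the images. This presupposes that the images determine the distribution, which is not obvious because no particle is seen twice. By the Fourier slice theorem, an image reveals the Fourier transform of one particle on one plane through the origin. Two frequencies always lie in such a plane, so second moments are accessible. Three generic frequencies do not, so third moments are not directly observed. The basic question is therefore: *how many degrees of freedom may a molecule have if its distribution is to be determined by its projections?* We show that the answer is two.

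### 1.1 Related Work

**Heterogeneity in Cryo-EM** Practical methods rely on manifold learning (Dashti et al., 2014), neural decoders (Zhong et al., 2021), or deformable Gaussian mixtures (Chen & Ludtke, 2021). The guarantees known to us are of two kinds. First, the mean and covariance can be estimated for known viewing directions, which leads to methods for conformations in a low-dimensional linear subspace (Katsevich et al., 2015; Andén & Singer, 2018; Gilles & Singer, 2025). However, even a single hinge motion usually spans an infinite-dimensional space. Second, there are recovery results for discrete sets of conformations, which also allow unknown directions (Gupta et al., 2020; Bandeira et al., 2023). On the negative side, a randomly oriented molecule cannot be told from its mirror image. In stereology, planar sections do not determine a population of prolate and oblate spheroids of varying size and shape (Cruz-Orive, 1976). To our knowledge, no uniqueness theorem for general continuous families has been available.

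**Slicing of Mixtures** A measure on $\mathbb R^d$ is determined by its projections (Cramér & Wold, 1936), and finitely many suffice for Gaussian mixtures with a bounded number of components (Fraiman et al., 2024). Our starting point is the double slicing of Piening & Beinert (2025a). They project each component of a finite Gaussian mixture, read the result as a point measure on a parameter space, and slice this measure again. Their convergence analysis rests on the fact that two different Gaussians almost never have the same projection. Related distances appear in Nguyen & Mueller (2025) and Piening & Beinert (2025b).

Two further ideas enter our proof. Combining a dimension bound with Fubini's theorem to exclude collisions is known for generic linear maps (Alberti et al., 2019; Barański et al., 2020). Tomographic projections form only a two-parameter family, and collisions do occur in our setting. To describe them, we use a mixed-derivative test for additive structure, in the spirit of web geometry and of Elekes & Rónyai (2000).

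### 1.2 Contribution

We regard a heterogeneous sample as a continuous mixture whose components are the conformations. The data are then the slices of the mixing measure. Our results are the following:

- Every mixing measure with at most two degrees of freedom is determined by its slices; see Theorem 3.1. The components are arbitrary, the family need not be smooth or known, and the competing mixing measure is unrestricted.
- The number two is optimal. We construct populations of prolate and of oblate spheroids with three degrees of freedom and identical slices; see Theorem 4.1. Hence handedness is not the only ambiguity at this dimension. For unknown viewing directions, the example needs only one degree of freedom.
- Up to two degrees of freedom, the distribution can be estimated consistently from blurred and noisy images, even if the viewing directions are confined to a small cap; see Theorem 5.1.

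### 1.3 Outline

Section 2 introduces the model and the tools from real algebraic geometry. Section 3 proves the uniqueness theorem, and Section 4 treats more than two degrees of freedom. Section 5 transfers the results to noisy images. We close with open questions in Section 6.

## 2 Preliminaries

### 2.1 Mixing Measures and Their Slices

Let $\mathbb B\subset\mathbb R^3$ be the closed unit ball. A *component*, or conformation, is a probability measure $f$ on $\mathbb B$. With the Wasserstein distance $\mathrm W_1$, the components form a compact metric space $\mathcal X$. A *mixing measure* is a Borel probability measure $\Pi\in\mathcal P(\mathcal X)$.

For $\theta\in\mathbb S^2$, let $P_\theta$ be the orthogonal projection onto the plane $\theta^\perp$. The *slice* $\Pi_\theta$ is the law of the push-forward $P_{\theta,\sharp}f$ for $f\sim\Pi$. We call $\Pi$ *identifiable* if, for every $\Pi'\in\mathcal P(\mathcal X)$,
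$$\Pi'_\theta=\Pi_\theta\quad\forall\theta\in\mathbb S^2\qquad\Longrightarrow\qquad\Pi'=\Pi.$$

A measure on a metric space has *at most $k$ degrees of freedom* if it is concentrated on a Borel set of $\sigma$-finite $k$-dimensional Hausdorff measure $\mathcal H^k$. This includes every measure carried by countably many Lipschitz images of $[0,1]^k$. An example is a molecule whose atomic positions are Lipschitz functions of $k$ random angles with any joint law.

### 2.2 Moment Polynomials

Let $E=E_N$ be the space of real polynomials of degree at most $N$ in $\xi\in\mathbb R^3$, with any Euclidean norm. The *moment polynomial* of a component is
$$(m_Nf)(\xi):=\sum_{j=0}^N\int(\xi\cdot z)^j\,\mathrm df(z).$$
The map $m_N\colon\mathcal X\to E$ is Lipschitz and satisfies
$$m_N(P_{\theta,\sharp}f)=(m_Nf)\circ P_\theta.\tag{1}$$
We say that $x,y\in E$ *collide in direction $\theta$* if $x\circ P_\theta=y\circ P_\theta$. Equivalently, the linear form $\theta\cdot\xi$ divides $x-y$. In particular, two different polynomials collide in only finitely many directions.

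### 2.3 Semialgebraic Sets

Throughout, smooth means $C^\infty$, and submanifolds are smooth and embedded. We use the following standard facts (Bochnak et al., 1998, Ch. 2; van den Dries, 1998, Ch. 4). Here $A$ and $B$ are semialgebraic submanifolds of Euclidean spaces, and the empty set has negative dimension.

- **(S1)** Every semialgebraic set is a finite union of semialgebraic submanifolds.
- **(S2)** If $S\subset A$ is semialgebraic, then $S$ without its interior relative to $A$ is semialgebraic of dimension less than $\dim A$.
- **(S3)** If $S\subset A\times B$ is semialgebraic and $\dim S<\dim A+\dim B$, then the sections $S_x$ have dimension less than $\dim B$ for all $x$ outside a semialgebraic set of dimension less than $\dim A$.
- **(S4)** Let $S\subset A\times\mathbb R^3$ be semialgebraic with finite sections $S_x$. Apart from the points over a semialgebraic subset of $A$ of dimension less than $\dim A$, the set $S$ is a finite union of graphs of smooth maps defined on open subsets of $A$.

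Every finite Borel measure $\alpha$ on $E$ can be split according to dimension. Choose $S_0\subset S_1\subset\dots\subset S_{\dim E}=E$ such that $S_k$ has maximal measure among all countable unions of semialgebraic sets of dimension at most $k$. Let $k_\alpha(x)$ be the least $k$ with $x\in S_k$, and let $\alpha_k$ be the restriction of $\alpha$ to $\{k_\alpha=k\}$. Maximality and (S1) give:

- **(S5)** The measure $\alpha_k$ vanishes on all semialgebraic sets of dimension less than $k$. It is concentrated on countably many semialgebraic submanifolds of dimension $k$.

## 3 Identifiability from Slices

Our main result is the following.

**Theorem 3.1.** *Every mixing measure with at most two degrees of freedom is identifiable.*

We deduce it from a finite-dimensional statement.

**Proposition 3.2.** *Let $\alpha,\beta$ be Borel probability measures on $E$, where $\alpha$ has at most two degrees of freedom. If their push-forwards under $x\mapsto x\circ P_\theta$ agree for all $\theta\in\mathbb S^2$, then $\alpha=\beta$.*

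*Proof of Theorem 3.1.* Let $\Pi'$ have the same slices as $\Pi$. Since $m_N$ is Lipschitz and Hausdorff measures are Borel regular, $m_{N,\sharp}\Pi$ has at most two degrees of freedom. By (1) and Proposition 3.2, $m_{N,\sharp}\Pi=m_{N,\sharp}\Pi'$ for all $N$. Polynomials in the moments of $f$ are dense in $C(\mathcal X)$ by the Stone–Weierstrass theorem. Hence $\Pi=\Pi'$. □

The rest of this section proves Proposition 3.2. We first show that a counterexample would produce many collisions. We then classify the families in which this happens and slice their parameter spaces.

### 3.1 Collisions of Projected Components

The first lemma is a counterpart of the non-collision lemma of Piening & Beinert (2025a, Lem. 3.5) for uncountable sets of components.

**Lemma 3.3.** *Let $y\in E$, and let $S\subset E$ satisfy $\mathcal H^2(S)=0$. Then, for almost every $\theta\in\mathbb S^2$, no element of $S\setminus\{y\}$ collides with $y$ in direction $\theta$.*

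*Proof.* We may assume $y=0$ and, by symmetry, consider only directions with $\theta_3\ne0$. Suppose that $x\neq0$ vanishes on $\theta^\perp$. Choose linearly independent $\eta_1,\eta_2\in\mathbb Q^2$ such that the univariate polynomials $x(\eta_i,\cdot)$ are non-zero. The plane $\theta^\perp$ contains points $(\eta_i,z_i)$, and $z_i$ is a simple root of some derivative of $x(\eta_i,\cdot)$.

For fixed $\eta$ and $j\ge0$, the implicit function theorem shows that
$$\{(x,z)\in E\times\mathbb R\mid\partial_3^jx(\eta,z)=0\ne\partial_3^{j+1}x(\eta,z)\}$$
is covered by countably many graphs of smooth functions on open subsets of $E$. Up to sign, $\theta$ is the normalized cross product of $(\eta_1,z_1)$ and $(\eta_2,z_2)$. Thus $\theta=\varphi(x)$ for one of countably many smooth maps $\varphi$ from open subsets of $E$ to $\mathbb S^2$. These maps are locally Lipschitz, so they send $S$ to null sets. □

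For surfaces, collisions can no longer be excluded. For instance, consider the translates of a fixed component by the points of a small sphere. Each of them collides with another translate in almost every direction. Lemma 3.3 still yields absolute continuity.

**Lemma 3.4.** *Let $X\sim\alpha$ and $Y\sim\beta$ be random elements of $E$, where $\alpha$ has at most two degrees of freedom. Let $\Theta$ be uniform on $\mathbb S^2$ and independent of $Y$. If, almost surely, $X$ and $Y$ are different and collide in direction $\Theta$, then the law of $(X,Y)$ is absolutely continuous with respect to $\alpha\otimes\beta$.*

*Proof.* Let $M$ be a Borel set of $\sigma$-finite $\mathcal H^2$-measure carrying $\alpha$, and let $\sigma$ be the restriction of $\mathcal H^2$ to $M$. Take a Borel set $S\subset M\times E$ with $(\sigma\otimes\beta)(S)=0$. For $\beta$-almost every $y$, the section $S^y=\{x\mid(x,y)\in S\}$ is $\mathcal H^2$-null. Given $Y=y$, the event $X\in S^y$ confines $\Theta$ to a null set by Lemma 3.3, so it has probability zero.

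Hence $(X,Y)$ has a density $r(x,y)$ with respect to $\sigma\otimes\beta$. Then $\alpha$ has the density $\bar r(x)=\int r(x,y)\,\mathrm d\beta(y)$ with respect to $\sigma$. On $\{\bar r>0\}$, the quotient $r/\bar r$ is a density of $(X,Y)$ with respect to $\alpha\otimes\beta$. □

### 3.2 The Hidden Parameter Space

A *colliding pair* consists of submanifolds $U,V\subset E$ and a smooth map $\vartheta\colon U\times V\to\mathbb S^2$ such that, for all $(x,y)\in U\times V$:

1. $x$ and $y$ collide in direction $\vartheta(x,y)$;
2. $\vartheta(\cdot,y)$ and $\vartheta(x,\cdot)$ are submersions.

In particular, $U$ and $V$ have dimension at least two. For a real polynomial $H(\xi,t)$ on $\mathbb R^3\times\mathbb R$ and a parameter $u\in\mathbb R^3$, we define the polynomial
$$\Phi_H(u)(\xi):=H(\xi,u\cdot\xi).$$
Then $\Phi_H(u)$ and $\Phi_H(v)$ collide in the direction of $u-v$. Locally, every colliding pair has this form.

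**Proposition 3.5.** *Let $(U,V,\vartheta)$ be a colliding pair and $(x_0,y_0)\in U\times V$. After shrinking $U$ and $V$ around $x_0$ and $y_0$, there are a polynomial $H$ with $\partial_tH\neq0$ and smooth maps $u\colon U\to\mathbb R^3$, $v\colon V\to\mathbb R^3$ such that*
$$x=\Phi_H(u(x)),\qquad y=\Phi_H(v(y)),\qquad u(x)-v(y)\in\mathbb R\,\vartheta(x,y)\setminus\{0\}.$$

The proof uses two lemmas. The first is an elementary division rule.

**Lemma 3.6.** *Let $\ell_1,\ell_2$ be linearly independent linear forms, and let $\rho$ be continuous on a non-empty open set. If $\rho\ell_1$ and $\rho\ell_2$ are polynomials of degree at most $n$, then $\rho$ is a polynomial of degree at most $n-1$. For $n=0$, this means $\rho=0$.*

*Proof.* The polynomial identity $(\rho\ell_1)\ell_2=(\rho\ell_2)\ell_1$ shows that $\ell_1$ divides the polynomial $\rho\ell_1$. □

The second describes the tangent spaces $T_xU$, which we view as subspaces of $E$.

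**Lemma 3.7.** *For a colliding pair, there are injective linear maps $e_x\colon T_xU\to\mathbb R^3$, which can locally be chosen to depend smoothly on $x$, such that*
$$\partial_\tau\vartheta(x,y)=p(x,y)\,P_{\vartheta(x,y)}\,e_x(\tau)\qquad\forall\tau\in T_xU,\ y\in V,\tag{2}$$
*where $p$ is a smooth function without zeros.*

*Proof.* Write $x-y=(\vartheta\cdot\xi)\,G$, where the polynomial $G$ depends smoothly on $(x,y)$. Differentiating in $x$ along $\tau$ gives
$$\tau=(\partial_\tau\vartheta\cdot\xi)\,G\qquad\text{on the plane }\vartheta^\perp.\tag{3}$$
Fix $x$, and let $g$ be a greatest common divisor of the polynomials in $T_xU$. The quotients $\tau/g$ have no common factor over $\mathbb R$, and hence none over $\mathbb C$. Their common zero set $Z\subset\mathbb C^3$ thus consists of finitely many points and irreducible curves.

Call $\theta\in\mathbb S^2$ *good* if $g$ does not vanish identically on $\theta^\perp$ and the complexification of $\theta^\perp$ contains none of these curves. All other directions lie on finitely many great circles. Since $\vartheta(x,\cdot)$ is an open map, it takes infinitely many good values, and it does so on a dense subset of $V$.

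Let $\vartheta(x,y)$ be good. By (3), we have $\tau/g=\rho\,(\partial_\tau\vartheta\cdot\xi)$ on $\vartheta^\perp$ with $\rho=G/g$. The map $\tau\mapsto\partial_\tau\vartheta$ is onto $\vartheta^\perp$, so $\rho$ is a polynomial on this plane by Lemma 3.6. Its complex zeros lie in $Z$, which meets the complexified plane in a finite set. Therefore $\rho$ is a non-zero constant.

Thus $\tau/g$ is a linear form on infinitely many planes. Its homogeneous parts of degree other than one vanish on all these planes and are therefore zero. We obtain
$$\tau=g\cdot(e_x(\tau)\cdot\xi)$$
with an injective linear map $e_x$. For good directions, $P_\vartheta e_x(\tau)=\rho\,\partial_\tau\vartheta$. By continuity, the linear maps $P_\vartheta e_x$ and $\tau\mapsto\partial_\tau\vartheta$ are proportional for all $y\in V$. Neither is zero, since $e_x$ has rank at least two. This gives (2) with $p\ne0$.

For the smoothness, note that $e=e_x$ solves the linear system
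$$\tau\cdot(e(\tau')\cdot\xi)=\tau'\cdot(e(\tau)\cdot\xi)\qquad\forall\tau,\tau'\in T_xU.$$
For any solution $e$, the quotient $(e(\tau)\cdot\xi)/(e_x(\tau)\cdot\xi)$ does not depend on $\tau\neq0$, and it is constant by Lemma 3.6. The solution space is thus one-dimensional for every $x$. In a local frame, the coefficients of the system are smooth in $x$, so there is locally a smooth non-zero solution. With this choice, $p$ is smooth too. □

*Proof of Proposition 3.5.* We first construct $u$ and $v$. Shrink $U$ and $V$ to coordinate cubes, with partial derivatives $\partial_i$ on $U$ and $\partial'_j$ on $V$. Applying Lemma 3.7 to both $U$ and $V$ gives
$$\partial_i\vartheta=p\,e_i+a_i\vartheta,\qquad\partial_j'\vartheta=q\,e'_j+b_j\vartheta.$$
Here $e_i$ depends only on $x$, and $e'_j$ only on $y$. The scalar functions $p,q,a_i,b_j$ are smooth, and $pq$ has no zeros. Equating the mixed derivatives yields
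$$(\partial'_jp-pb_j)\,e_i-(\partial_iq-qa_i)\,e'_j+(\partial'_ja_i-\partial_ib_j)\,\vartheta=0.\tag{4}$$
Apply $P_\vartheta$ to (4). If $\partial'_jp-pb_j\ne0$ for some $j$, then all $P_\vartheta e_i$ are multiples of $P_\vartheta e'_j$. This is impossible because they span $\vartheta^\perp$. The same argument applies to the second coefficient, and then the third vanishes as well. Hence
$$b_j=\partial'_j\log|p|,\qquad a_i=\partial_i\log|q|,\qquad\partial_i\partial'_j\log|p/q|=0.$$
It follows that $p/q=\lambda(x)/\kappa(y)$ for smooth functions $\lambda,\kappa$ without zeros. The map $\tilde\vartheta:=\kappa\vartheta/q$ satisfies
$$\partial_i\tilde\vartheta=\frac\kappa q\,(\partial_i\vartheta-a_i\vartheta)=\lambda\,e_i,$$
which does not depend on $y$. Therefore $\tilde\vartheta(x,y)=u(x)-v(y)$ with smooth maps $u$ and $v$. By the submersion property, $P_\vartheta\,\mathrm du$ and $P_\vartheta\,\mathrm dv$ are onto $\vartheta^\perp$. The collision property becomes
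$$u(x)\cdot\xi=v(y)\cdot\xi\quad\Longrightarrow\quad x(\xi)=y(\xi).\tag{5}$$

Next, we construct $H$. Choose $\xi_0\ne0$ orthogonal to $\vartheta(x_0,y_0)$, and put $t_0=u(x_0)\cdot\xi_0=v(y_0)\cdot\xi_0$. The functions $u\cdot\xi_0$ and $v\cdot\xi_0$ have non-zero differentials at $x_0$ and $y_0$. For $(\xi,t)$ near $(\xi_0,t_0)$, the implicit function theorem provides $x_{\xi,t}\in U$ and $y_{\xi,t}\in V$, depending smoothly on $(\xi,t)$, with
$$u(x_{\xi,t})\cdot\xi=t=v(y_{\xi,t})\cdot\xi.$$
By (5), we may define $h(\xi,t):=x_{\xi,t}(\xi)=y_{\xi,t}(\xi)$. Again by (5),
$$x(\xi)=h(\xi,u(x)\cdot\xi),\qquad y(\xi)=h(\xi,v(y)\cdot\xi)\tag{6}$$
for all $(x,y,\xi)$ near $(x_0,y_0,\xi_0)$.

We claim that $g_{k,x}(\xi):=(\partial_t^kh)(\xi,u(x)\cdot\xi)$ is a polynomial in $\xi$ of degree at most $N-k$. For $k=0$, this is (6). If the claim holds for some $k\le N$, then
$$\partial_ig_{k,x}=g_{k+1,x}\cdot(\partial_iu\cdot\xi)$$
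is a polynomial of degree at most $N-k$ for every $i$. Since $\mathrm du$ has rank at least two, Lemma 3.6 gives the claim for $k+1$. In particular, $g_{N+1,x}=0$.

The points $(\xi,u(x)\cdot\xi)$ fill a neighborhood of $(\xi_0,t_0)$, so $\partial_t^{N+1}h$ vanishes there. By Taylor's formula, $h$ agrees near $(\xi_0,t_0)$ with the polynomial
$$H(\xi,t):=\sum_{k=0}^N\frac{g_{k,x_0}(\xi)}{k!}\,\big(t-u(x_0)\cdot\xi\big)^k.$$
After shrinking $U$ and $V$, the identities (6) hold with $H$ for $\xi$ near $\xi_0$, and thus for all $\xi$. Finally, $\partial_tH\ne0$ because $U$ is not a single point. □

To combine these local descriptions, we need that they are unique up to *homotheties*, that is, maps $u\mapsto cu+w$ with $c\in\mathbb R\setminus\{0\}$ and $w\in\mathbb R^3$.

**Lemma 3.8.** *Let $W\subset E$ be a connected submanifold of dimension at least two. Suppose that $x=\Phi_H(u(x))=\Phi_{\tilde H}(\tilde u(x))$ on $W$ with smooth maps $u,\tilde u$. Then there is a homothety with*
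$$\tilde u=cu+w,\qquad H(\xi,t)=\tilde H(\xi,ct+w\cdot\xi).\tag{7}$$

*Proof.* Differentiating along $\tau\in T_xW$ gives
$$\tau=\partial_tH(\xi,u\cdot\xi)\,(\partial_\tau u\cdot\xi)=\partial_t\tilde H(\xi,\tilde u\cdot\xi)\,(\partial_\tau\tilde u\cdot\xi).$$
Hence $\mathrm du$ and $\mathrm d\tilde u$ are injective. By Lemma 3.6, $\mathrm d\tilde u=c\,\mathrm du$ for a smooth function $c$ on $W$ without zeros. The symmetry of second derivatives yields $\partial_ic\,\partial_ju=\partial_jc\,\partial_iu$. For $i\ne j$, the vectors $\partial_iu$ and $\partial_ju$ are independent, so $c$ is constant and $\tilde u=cu+w$. The second identity in (7) holds at all points $(\xi,u(x)\cdot\xi)$. These contain an open set, so it holds everywhere. □

### 3.3 Slicing the Parameter Space

*Proof of Proposition 3.2.* Assume $\alpha\ne\beta$. After subtracting the common part $\alpha\wedge\beta$ and normalizing, we may assume that $\alpha$ and $\beta$ are mutually singular.

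**Coupling.** Let $\Theta$ be uniform on $\mathbb S^2$. For $X\sim\alpha$ and $Y\sim\beta$, each independent of $\Theta$, the pairs $(\Theta,X\circ P_\Theta)$ and $(\Theta,Y\circ P_\Theta)$ have the same law. The gluing lemma (Villani, 2003, Lem. 7.6) states that two joint laws on Polish spaces with a common marginal can be joined along this marginal. It gives a triple $(X,Y,\Theta)$ such that

- $X\sim\alpha$ is independent of $\Theta$,
- $Y\sim\beta$ is independent of $\Theta$,
- $X$ and $Y$ collide in direction $\Theta$ almost surely.

By mutual singularity, $X\ne Y$ almost surely. Thus Lemma 3.4 applies.

**Covering by colliding pairs.** Fix $k$ and $l$. Let $A$ and $B$ be among the countably many manifolds that (S5) provides for $\alpha_k$ and $\beta_l$. The set
$$\{(x,y,\theta)\in A\times B\times\mathbb S^2\mid x\ne y\text{ collide in direction }\theta\}$$
is semialgebraic and has finite sections over $A\times B$. By (S4), it consists of finitely many graphs of smooth maps $\vartheta$ on open subsets of $A\times B$, apart from points over a semialgebraic set of dimension less than $k+l$. This exceptional set is $\alpha_k\otimes\beta_l$-null by (S3), (S5), and Fubini's theorem. By Lemma 3.4, the triple $(X,Y,\Theta)$ therefore lies almost surely on one of countably many such graphs, with $\dim A=k_\alpha(X)$ and $\dim B=k_\beta(Y)$.

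Given $Y$, the direction $\Theta$ is uniform. By Sard's theorem, it is almost surely a regular value of each map $\vartheta(\cdot,Y)$. The same holds for $\vartheta(X,\cdot)$. Hence, almost surely, both partial differentials of the relevant map $\vartheta$ are onto at $(X,Y)$.

The points where both partial differentials are onto form an open set, and $\vartheta$ defines a colliding pair near each of them. We cover these open sets by countably many of the product neighborhoods from Proposition 3.5. We may take these to be semialgebraic by intersecting $A$ and $B$ with small balls. This yields countably many tuples $(U_n,V_n,u_n,v_n,H_n)$. Put
$$U_n^\circ:=\{x\in U_n\mid k_\alpha(x)=\dim U_n\},\qquad V_n^\circ:=\{y\in V_n\mid k_\beta(y)=\dim V_n\}.$$
Almost surely, there is an index $n$ with
$$X\in U_n^\circ,\qquad Y\in V_n^\circ,\qquad u_n(X)-v_n(Y)\in\mathbb R\Theta.\tag{8}$$

**Gluing the parameters.** Call $H$ and $\tilde H$ equivalent if they are related as in (7). By applying a homothety to $u_n$ and $v_n$ simultaneously, we arrange that equivalent polynomials $H_n$ are equal. This preserves (8).

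Let $\Gamma_H$ be the group of homotheties with $H(\xi,ct+w\cdot\xi)=H(\xi,t)$. If $\partial_tH\neq0$, the leading coefficient in $t$ forces $c=\pm1$. Moreover, $c=1$ forces $w=0$, since a non-constant polynomial is not periodic. Thus $\Gamma_H$ has at most two elements. Note that $\Phi_H\circ\gamma=\Phi_H$ for all $\gamma\in\Gamma_H$.

By (S2) and (S5), $\alpha$-almost every $x\in U_n^\circ\cap U_m^\circ$ has a neighborhood in $U_n$ that is contained in $U_m$. Lemma 3.8 then gives
$$H_n=H_m,\qquad u_m(x)\in\Gamma_{H_n}u_n(x).\tag{9}$$
The analogous statement holds for $\beta$-almost every $y\in V_n^\circ\cap V_m^\circ$.

Fix a polynomial $H$ such that, with positive probability, (8) holds for some $n$ with $H_n=H$. Define
$$\mathcal U:=\bigcup_{n:H_n=H}U_n^\circ,\qquad\mathcal V:=\bigcup_{n:H_n=H}V_n^\circ.$$
For $x\in\mathcal U$, let $u(x):=u_n(x)$ with the least $n$ such that $H_n=H$ and $x\in U_n^\circ$. Define $v$ on $\mathcal V$ in the same way. By (8) and (9), the events $X\in\mathcal U$ and $Y\in\mathcal V$ coincide almost surely. Homotheties preserve the direction of a difference. Hence, almost surely on this event,
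$$\sum_{\gamma\in\Gamma_H}\delta_{P_\Theta\gamma u(X)}=\sum_{\gamma\in\Gamma_H}\delta_{P_\Theta\gamma v(Y)}.\tag{10}$$

**The second slicing.** On the parameter space $\mathbb R^3$, consider the finite measures
$$\tilde\alpha:=\sum_{\gamma\in\Gamma_H}(\gamma\circ u)_\sharp(\alpha|_{\mathcal U}),\qquad\tilde\beta:=\sum_{\gamma\in\Gamma_H}(\gamma\circ v)_\sharp(\beta|_{\mathcal V}).$$
Multiply (10) by the indicator of the event and take conditional expectations given $\Theta$. Since $X$ and $Y$ are each independent of $\Theta$, we obtain $P_{\theta,\sharp}\tilde\alpha=P_{\theta,\sharp}\tilde\beta$ for almost all $\theta$. The Fourier transforms of $\tilde\alpha$ and $\tilde\beta$ thus agree on almost all planes through the origin, and everywhere by continuity. Hence $\tilde\alpha=\tilde\beta$.

Pushing forward by $\Phi_H$ gives $\alpha|_{\mathcal U}=\beta|_{\mathcal V}$. This measure is non-zero, which contradicts the mutual singularity of $\alpha$ and $\beta$. □

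## 4 Beyond Two Degrees of Freedom

A uniformly rotated chiral component has three degrees of freedom, and its mirror image has the same slices. One might hope that this familiar ambiguity is the only one at dimension three. The next theorem shows that it is not. It sharpens the prolate–oblate ambiguity from stereology (Cruz-Orive, 1976) to one-parameter families of shapes.

**Theorem 4.1.** *There are mixing measures $\Pi$ and $\Pi'$ with at most three degrees of freedom and identical slices such that*

- *$\Pi$ is the law of a uniformly rotated random member of a one-parameter family of prolate spheroids;*
- *$\Pi'$ is the law of a uniformly rotated random member of a one-parameter family of oblate spheroids.*

*No member of the first family is congruent to a member of the second.*

*Proof.* For a symmetric matrix $0\preceq\Sigma\preceq I$, let $f_\Sigma$ be the uniform distribution on the ellipsoid $((I+\Sigma)/2)^{1/2}\mathbb B$. The map $\Sigma\mapsto f_\Sigma$ is Lipschitz. The Fourier transform of $f_\Sigma$ is a fixed function of $\xi^\top(I+\Sigma)\xi$. Hence $P_{\theta,\sharp}f_\Sigma$ depends only on the restriction of the quadratic form $\Sigma$ to $\theta^\perp$.

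Let $\omega$ be uniform on $\mathbb S^2$. Independently of $\omega$, draw $0<a<c<1$ related by $c=2a/(1+a)$, or equivalently $a=c/(2-c)$. We define $\Pi$ and $\Pi'$ as the laws of $f_\Sigma$ for
$$\begin{aligned}\Pi:&\quad\Sigma=aI+(c-a)\,\omega\omega^\top,&&a\text{ has density proportional to }\tfrac{\sqrt{a(1-a)}}{1+a},\\ \Pi':&\quad\Sigma=cI-(c-a)\,\omega\omega^\top,&&c\text{ has density proportional to }\tfrac{\sqrt{c(1-c)}}{2-c}.\end{aligned}$$
Both are carried by Lipschitz images of $[0,1]\times\mathbb S^2$. The eigenvalues of $\Sigma$ are $(a,a,c)$ in the first case and $(a,c,c)$ in the second, which rules out congruences.

Fix $\theta$. In both cases, the law of the restricted form is invariant under rotations about $\theta$. It therefore suffices to compare the laws of its eigenvalues $\lambda_1<\lambda_2$. The variable $s=|\omega\cdot\theta|$ is uniform on $[0,1]$. Put $\Delta:=2\lambda_1-\lambda_2-\lambda_1\lambda_2$.

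For $\Pi$, we have $\lambda_1=a$ and $\lambda_2=c-(c-a)s^2$. Given $\lambda_1$, the density of $\lambda_2$ on $(a,c)$ is
$$\frac1{2\sqrt{(c-a)(c-\lambda_2)}}=\frac{1+\lambda_1}{2\sqrt{\lambda_1(1-\lambda_1)\Delta}}.$$
For $\Pi'$, we have $\lambda_2=c$ and $\lambda_1=a+(c-a)s^2$. Given $\lambda_2$, the density of $\lambda_1$ on $(a,c)$ is
$$\frac1{2\sqrt{(c-a)(\lambda_1-a)}}=\frac{2-\lambda_2}{2\sqrt{\lambda_2(1-\lambda_2)\Delta}}.$$
In both cases, the joint density is proportional to $\Delta^{-1/2}$ on $\{0<\lambda_1<\lambda_2<1,\ \Delta>0\}$ and zero elsewhere. The two laws therefore agree. □

Such examples require uncountably many components with a common one-dimensional marginal. The following variant of the common-lines argument (van Heel, 1987) makes this precise for any number of degrees of freedom.

**Proposition 4.2.** *Let $\Pi$ be concentrated on a Borel set $M\subset\mathcal X$. Suppose that, for some $\omega\in\mathbb S^2$, the map sending $f\in M$ to its push-forward under $z\mapsto\omega\cdot z$ has countable fibers. Then $\Pi$ is identifiable.*

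*Proof.* Let $\Pi'$ have the same slices, and let $\Theta$ be uniform on the great circle orthogonal to $\omega$. The gluing lemma provides $F\sim\Pi$ and $F'\sim\Pi'$, each independent of $\Theta$, with $P_{\Theta,\sharp}F=P_{\Theta,\sharp}F'$. Since $\omega\in\Theta^\perp$, the component $F$ lies in a countable subset of $M$ determined by $F'$. Each $f\neq F'$ in this subset satisfies $m_Nf\ne m_NF'$ for some $N$, so it shares only finitely many projections with $F'$. Given $F'$, the event $F\ne F'$ thus confines $\Theta$ to a countable set. Hence $F=F'$ almost surely. □

## 5 Application to Noisy Images

For $R\in\mathrm{SO}(3)$, let $Q_Rz\in\mathbb R^2$ consist of the first two coordinates of $Rz$. We model an image by
$$J=\psi*(Q_{R,\sharp}F)+\varepsilon.$$
Here $\psi\in L^2(\mathbb R^2)\setminus\{0\}$ is a known point spread function, and $\varepsilon$ is a Gaussian random element of $L^2(\mathbb R^2)$ with known law. The conformation $F\sim\Pi$, the pose $R$, and the noise $\varepsilon$ are independent. We assume only that the law of $R$ is not concentrated on a Haar-null set. This allows preferred orientations and missing views.

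Let $\Lambda(\Pi)$ be the law of the observation $(R,J)$. We compare mixing measures by the 1-Wasserstein distance $\mathrm{WW}$ over the ground space $(\mathcal X,\mathrm W_1)$. It metrizes weak convergence on the compact space $\mathcal P(\mathcal X)$.

**Theorem 5.1.** *Let $\Pi$ have at most two degrees of freedom. For every sequence $(\Pi_n)\subset\mathcal P(\mathcal X)$,*
$$\Lambda(\Pi_n)\rightharpoonup\Lambda(\Pi)\quad\Longleftrightarrow\quad\mathrm{WW}(\Pi_n,\Pi)\to0.$$

*Proof.* By Plancherel's theorem and dominated convergence, $(R,f)\mapsto\psi*(Q_{R,\sharp}f)$ is continuous into $L^2(\mathbb R^2)$. Hence $\Lambda$ is weakly continuous. By compactness, it remains to show that $\Lambda(\Pi')=\Lambda(\Pi)$ implies $\Pi'=\Pi$.

For almost every $R$ under the pose distribution, the two conditional laws of $J$ agree. The characteristic functional of $\varepsilon$ has no zeros, so the laws of $\psi*(Q_{R,\sharp}F)$ agree too. Convolution with $\psi$ is injective on measures on the unit disk, because their Fourier transforms are analytic and $\hat\psi\ne0$ on a set of positive measure. It is thus a homeomorphism from the compact space of probability measures on the disk onto its image. Consequently, the two laws of $Q_{R,\sharp}F$ agree.

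For polynomials $\phi_1,\dots,\phi_m$ on $\mathbb R^2$, consider
$$R\mapsto\int_{\mathcal X}\prod_{j=1}^m\Big(\int\phi_j(Q_Rz)\,\mathrm df(z)\Big)\,\mathrm d(\Pi-\Pi')(f).$$
This is a polynomial in the entries of $R$ that vanishes on a set of positive Haar measure. It therefore vanishes on the connected analytic manifold $\mathrm{SO}(3)$. By the Stone–Weierstrass theorem, the two laws of $Q_{R,\sharp}F$ agree for every $R$.

If $\theta$ is the third row of $R$, then $P_\theta z=R^\top(Q_Rz,0)$. Thus all slices of $\Pi$ and $\Pi'$ agree, and Theorem 3.1 gives $\Pi'=\Pi$. □

Theorem 5.1 yields a consistent estimator. Let $d$ metrize weak convergence of the observation laws, and let $\hat\Lambda_n$ be the empirical law of $n$ independent observations. Choose $\hat\Pi_n$ to minimize $d(\Lambda(\cdot),\hat\Lambda_n)$ over all of $\mathcal P(\mathcal X)$. Then
$$d(\Lambda(\hat\Pi_n),\Lambda(\Pi))\le2\,d(\hat\Lambda_n,\Lambda(\Pi))\to0\qquad\text{almost surely},$$
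so $\mathrm{WW}(\hat\Pi_n,\Pi)\to0$ almost surely. The estimator needs neither a motion model nor a constraint on the dimension.

Knowledge of the poses cannot be dropped. If $R$ is uniform and unobserved, the law of $J$ depends only on the slices of the rotation average of $\Pi$. The two one-parameter families in Theorem 4.1 then produce the same images in law. With unknown poses, identifiability up to rotations and reflections can thus fail for a single degree of freedom.

## 6 Conclusion

We determined how much continuous heterogeneity is always identifiable from tomographic projections with known poses. Two degrees of freedom are, and three are not. At the critical dimension, projected components may collide in almost every direction. These collisions take place in a three-dimensional parameter space on which tomography acts by ordinary projections, so a second slicing resolves them.

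Several questions remain. Our results are qualitative and give no convergence rates. They do not cover fractal families of dimension strictly between two and three, where the proof of Lemma 3.4 no longer applies. Finally, it would be interesting to classify all ambiguities with three degrees of freedom, beyond mirror images and the spheroids of Theorem 4.1.
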